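# The Dimension Factor in Polyak–Łojasiewicz Risk Bounds: A Smoothness-Free Minimax Rate and a Matching Lower Bound for SGD

Claude

*Autonomous unpublished manuscript*

***Abstract*—With $n$ examples and $G$-Lipschitz losses, a $\mu$-strongly convex population risk can be minimized to accuracy $G^2/(\mu n)$ in any dimension $d$. When the population risk satisfies only the Polyak–Łojasiewicz (PL) condition, Lei's bound for multi-pass stochastic gradient descent (SGD) is larger by a factor of $d$. We prove that this factor is necessary in two senses. First, consider smooth losses that are $G$-Lipschitz on a ball of radius of order $G/\mu$ containing the unique population minimizer. If the smoothness parameter is unrestricted and $d\ge 49$, the minimax excess risk is of exact order $(G^2/\mu)\min\{1,d/n\}$. The lower bound covers every learning algorithm, and its instances have a condition number doubly exponential in $\sqrt{nd}$. Second, for SGD with Lei's step sizes the factor already appears at condition number of order $\sqrt{n/d}$. For $1400\le d\le n$, we construct a problem with a strongly convex quadratic population risk on which, with probability at least $0.9$, every iterate after polynomially many steps has excess risk at least of order $dG^2/(\mu n)$.**

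***Index Terms*—Learning Theory, Minimax Lower Bounds, Polyak–Łojasiewicz Condition, Stochastic Gradient Descent**

## I. Introduction

The PL condition is the usual substitute for strong convexity in nonconvex learning. It excludes all stationary points other than global minimizers, and it gives gradient descent a linear rate of convergence [2]. It is natural to expect that it also gives the statistical rate of strong convexity, which is $G^2/(\mu n)$ regardless of the dimension and the smoothness [3].

The known bounds do not confirm this expectation. Lei [1, Theorem 10] analyzed multi-pass SGD under a PL population risk. For sufficiently many iterations, he obtained the excess risk

$$\widetilde O\Big(\frac{d\,\widetilde L_T}{\mu n}\Big),\tag{1}$$

where $\widetilde L_T\le G^2$ averages the second moments of the gradients along the trajectory. The factor $d$ enters through the uniform convergence of gradients, and [1] shows that uniform convergence must depend on the dimension. However, a learner needs a good model at only one point, and the PL condition guarantees a useful gradient everywhere. The factor could therefore be an artifact of the proof, or of the algorithm. We ask whether it can be removed by analyzing SGD more carefully, or by using another learner.

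Our contributions are as follows.

- We determine the minimax excess risk under the PL condition, up to universal constants, when the smoothness parameter is unrestricted. For Lipschitz losses on a suitable ball and a unique minimizer, it is $(G^2/\mu)\min\{1,d/n\}$. The learner may inspect every sampled loss in full and use unlimited computation. The hard instances have a doubly exponential condition number.
- We prove a corresponding lower bound in terms of the second moment of the gradients, as in (1). There the condition number is linear in $n$, although still doubly exponential in $d$.
- We show that (1) is tight for SGD, up to its logarithmic factors, at condition number of order $\sqrt{n/d}$. The population risk is quadratic, and the number of iterations is at least a fixed polynomial in $n$.

Section II reviews earlier work and Section III fixes the setting. Sections IV and V state the results for general learners and for SGD. Section VI contains the proofs, and Section VII concludes.

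## II. Related Work

We discuss upper bounds, lower bounds, and the constructions on which ours build. Write $\kappa=L/\mu$, where $L$ is the smoothness parameter.

The dimension-free upper bounds under the PL condition pay a price elsewhere. One-pass SGD has excess risk $O(\kappa G^2/(\mu n))$ when the gradients along its trajectory are bounded by $G$ [2]. Variance reduction improves the dependence on $\kappa$, which remains polynomial [4]. Stability arguments impose the PL condition on the empirical risk [5], [6]. Foster, Sekhari and Sridharan [7] use the structure of generalized linear models. Xu and Zeevi [8] obtain a dimension-free leading term for empirical stationary points once $n\gtrsim\kappa^2d$, up to logarithmic terms.

The existing lower bounds for PL functions count oracle calls. They cover deterministic gradients [9], stochastic gradients [10] and finite sums [11]. Related function classes are treated in [12]. These bounds do not apply to a learner that sees the sampled losses in full, a distinction emphasized by Foster et al. [13]. For such a learner, the only earlier lower bound that we know is the order $G^2/(\mu n)$ inherited from mean estimation. Theorem 2 improves it by a factor of $\min\{d,n\}$.

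Several of our ingredients come from stochastic convex optimization. Feldman [14] used exponentially many separated directions with independent random coefficients. Shalev-Shwartz et al. [15] used coordinates that no training example observes. Foster et al. [13] related stationary points to binary search. The idea of recording the sample in the iterate and then steering towards an overfitting direction appears in [16]–[18], and a coordinate that acts as a clock appears in [19]. The new step in Theorem 2 is to remove the spurious stationary point of a hidden-direction construction without disclosing the direction.

## III. Problem Formulation

Let $S=(z_1,\ldots,z_n)$ be drawn independently from a distribution $\rho$. For a loss $f(\mathbf w;z)\ge0$ with $\mathbf w\in\mathbb R^d$, put

$$F(\mathbf w)=\mathbb E_z[f(\mathbf w;z)],\qquad F_S(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;z_i).$$

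Norms are Euclidean unless marked otherwise, and $B_R$ is the closed ball of radius $R$ about the origin. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$.

**Assumption 1.** For every $z$, the gradient of $f(\cdot;z)$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** For every $z$ and every $\mathbf w\in B_R$, we have $\|\nabla f(\mathbf w;z)\|\le G$.

**Assumption 3** (PL condition)**.** The risk $F$ has a unique minimizer $\mathbf w^*$, which lies in $B_R$, and

$$F(\mathbf w)-F(\mathbf w^*)\le\frac1{2\mu}\|\nabla F(\mathbf w)\|^2,\qquad\forall\mathbf w\in\mathbb R^d.$$

Assumptions 1 and 3 imply quadratic growth [2, Theorem 2 and Appendix A]:

$$F(\mathbf w)-F(\mathbf w^*)\ge\frac\mu2\|\mathbf w-\mathbf w^*\|^2.\tag{2}$$

For this reason Assumption 2 cannot be imposed on all of $\mathbb R^d$.

A learning algorithm $A$ is any measurable, possibly randomized, map from $S$ to $\mathbb R^d$. It may depend on $f$ and on all the parameters. The minimax excess risk is

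$$\mathcal E_n(d,G,\mu,L,R)=\sup_f\inf_A\sup_\rho\mathbb E\big[F(A(S))-F(\mathbf w^*)\big],$$

where the suprema range over losses and distributions that satisfy Assumptions 1–3.

The SGD studied in [1, Theorem 10] starts at $\mathbf w_1=0$ and iterates

$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla f(\mathbf w_t;z_{i_t}),\qquad\eta_t=\frac2{\mu(t+1)},\tag{3}$$

with independent indices $i_t$ uniform on $\{1,\ldots,n\}$.

## IV. The Minimax Rate

### A. Upper Bound

Empirical risk minimization attains the rate (1) with $G^2$ in place of $\widetilde L_T$, without logarithmic factors and without any dependence on $L$. This follows from the classical analysis of M-estimators [20, Section 5.8]. We include the short proof in Section VI-C.

**Proposition 1.** *Let Assumptions 1–3 hold and let $\hat{\mathbf w}$ minimize $F_S$ over $B_R$. Then*

$$\mathbb E\big[F(\hat{\mathbf w})-F(\mathbf w^*)\big]\lesssim\frac{G^2}\mu\min\Big\{1,\frac dn\Big\}.$$

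### B. Lower Bounds

Our main theorem shows that no algorithm improves on Proposition 1.

**Theorem 2.** *There are universal constants $c_0,c,C>0$ with the following property. Let $d\ge49$, $n\ge1$, $G,\mu>0$, and*

$$R=c_0G/\mu,\qquad L\ge\mu\exp\big(\exp(C\sqrt{nd})\big).$$

*There are a loss $f$ on a finite sample space and a finite family of distributions, all satisfying Assumptions 1–3, such that every algorithm $A$ has*

$$\mathbb P\Big\{F(A(S))-F(\mathbf w^*)\ge c\,\frac{G^2}\mu\min\Big\{1,\frac dn\Big\}\Big\}\ge\frac25$$

*for some member of the family. Consequently, for these parameters,*

$$\mathcal E_n(d,G,\mu,L,R)\asymp\frac{G^2}\mu\min\Big\{1,\frac dn\Big\}.$$

**Remark 1** (Explanation)**.** We hide the minimizer at the end of one of $2^{\Omega(d)}$ narrow valleys that leave the origin. Noise makes it impossible to tell which valley descends. This alone does not give a smooth PL function. The gradient at the origin can be estimated accurately, so it either discloses the valley or is too small for the PL inequality.

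We therefore add a scalar coordinate $x$ with many marked positions. At each position, a tiny publicly known perturbation tilts the origin towards one of the valleys. The tilt is correct at a hidden position $x^*$. Away from $x^*$, the population gradient in $x$ is large, so no spurious stationary point remains. The examples disclose the binary digits of $x^*$ often enough to produce this gradient. However, $n$ examples miss a few digits, and the valley is determined by parities of the digits.

**Remark 2** (Comparison)**.** If $F$ is $\mu$-strongly convex on $B_R$, one pass of projected SGD with averaging has excess risk $O(G^2/(\mu n))$, even for nonconvex losses and arbitrary $L$ [3]. Thus the smoothness-free rate under the PL condition is larger by a factor of $\min\{d,n\}$. Apart from a trivial truncation, the proof of Proposition 1 uses the PL condition only through (2). In this class, the absence of spurious stationary points therefore gives no statistical gain over quadratic growth.

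Lei's bound replaces $G^2$ by a second moment. The factor $d$ is also necessary in this form, with a much milder dependence of $L$ on $n$.

**Corollary 3.** *There are universal constants $c,C>0$ with the following property. Let $49\le d\le n$, $\sigma,\mu>0$ and $L\ge n\mu\exp(\exp(Cd))$. There are a radius $R$, a loss and a finite family of distributions satisfying Assumptions 1 and 3 and*

$$\mathbb E_z\Big[\sup_{\mathbf w\in B_R}\|\nabla f(\mathbf w;z)\|^2\Big]\le\sigma^2,$$

*such that every algorithm has excess risk at least $c\,d\sigma^2/(\mu n)$ with probability at least $3/10$ for some member of the family.*

## V. A Lower Bound for Stochastic Gradient Descent

The notation $\widetilde O$ in (1) hides logarithms of the problem parameters, and these are large on the instances of Theorem 2. The next theorem shows that (1) is also tight when all parameters are polynomial.

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Let $1400\le d\le n$ and $G,\mu>0$. There are a nonnegative loss and a distribution such that:*

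1. *$F$ is a quadratic function with $\mu I\preceq\nabla^2F\preceq\frac54\mu I$;*
2. *Assumption 1 holds with $L=C\mu\sqrt{n/d}$;*
3. *every trajectory of (3) satisfies $\|\nabla f(\mathbf w_t;z)\|\le G$ for all $t$ and $z$;*
4. *with probability at least $0.9$, the iterates of (3) satisfy*

$$F(\mathbf w_T)-F(\mathbf w^*)\ge c\,\frac{dG^2}{\mu n}\qquad\text{for all }T\ge Cn^{12}.$$

**Remark 3** (Comparison)**.** Parts 1–3 give all the assumptions of [1, Theorem 10]. Hence the factor $d$ in that theorem cannot be removed, even if the PL condition is strengthened to strong convexity. The example has $\kappa^2d\asymp n$, which is the threshold beyond which the dimension-free bounds of [8] take effect. We have not optimized the exponent $12$.

## VI. Proofs

### A. Common Tools

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=\min\{1,t_+\}$. Then $0\le\phi(t)\le t_+$, and $\phi(t)=t-\frac12$ for $t\ge1$.

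We use two elementary facts.

*Sums.* Suppose that a locally finite family of functions has $M$-Lipschitz gradients and that their supports overlap only in a null set. Any combination with coefficients in $[-1,1]$ then has an $M$-Lipschitz gradient, since its Hessian has norm at most $M$ almost everywhere.

*Scaling.* Replacing $f(\mathbf w;z)$ by $a f(\mathbf w/a';z)$ lets us prescribe $G$ and $\mu$. It preserves $L/\mu$, $R\mu/G$ and the ratio of the excess risk to $G^2/\mu$. It multiplies the iterates of (3) by $a'$. So it suffices to prove each theorem for one convenient pair $(G,\mu)$.

**Lemma 5.** *If $p\ge12m$, there are $2^m$ unit vectors $v_h\in\mathbb R^p$ with $|\langle v_h,v_{h'}\rangle|\le\frac12$ for $h\ne h'$.*

*Proof.* Draw them uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality and a union bound, the failure probability is at most $4^me^{-p/8}<1$. □

For $u\in\mathbb R^p$, write $s_h=\langle u,v_h\rangle$ and $\nu_h=\|u-s_hv_h\|$.

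### B. Proof of Theorem 2

Write $\mathbf w=(x,u)\in\mathbb R\times\mathbb R^{d-1}$ and set

$$m=\Big\lfloor\frac{d-1}{12}\Big\rfloor\ge4,\quad\varepsilon=\min\Big\{1,\sqrt{\frac m{10n}}\Big\},\quad b=\big\lceil3\cdot4^{10n\varepsilon}\big\rceil,\quad K=mb,\quad\delta=2^{-K-2}.$$

Take vectors $v_h\in\mathbb R^{d-1}$ from Lemma 5, indexed by $h\in\{0,1\}^m$.

**Step 1: the valleys.** Define

$$Q(u)=\sqrt{\|u\|^2+\delta^2}+\tfrac12\|u\|^2,\qquad a_h(u)=3s_h-12\sqrt{\nu_h^2+\delta^2}+16\delta,$$

$$D_h=\delta\,\phi(a_h/\delta),\qquad W_h=Q-D_h.$$

We have $0\le D_h(u)\le3\|u\|+4\delta$ and $\|\nabla D_h\|\le13$. The gradients of $Q$ and $D_h$ are $O(1/\delta)$-Lipschitz.

**Lemma 6.** *(a) The function $W_h$ has exactly one stationary point $u_h=s^*v_h$, where $s^*\in[2,3]$ does not depend on $h$. This point is its minimizer, and $W_h(u)-W_h(u_h)\lesssim\|\nabla W_h(u)\|^2$ for all $u$.*

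*(b) The supports of the functions $D_h$ are pairwise disjoint within $\{\|u\|\ge8\delta\}$.*

*Proof.* We write $s,\nu$ for $s_h,\nu_h$.

(a) On $\{a_h\ge\delta\}$, the value and gradient of $W_h$ equal those of $\widetilde W=Q-a_h+\delta/2$. This function is $1$-strongly convex because $a_h$ is concave. Its minimizer is $u_h=s^*v_h$, where

$$s^*+\frac{s^*}{\sqrt{(s^*)^2+\delta^2}}=3.$$

Thus $s^*\in[2,3]$ and $a_h(u_h)\ge\delta$. Strong convexity gives $W_h-W_h(u_h)\le\frac12\|\nabla W_h\|^2$ on this region.

Now suppose that $a_h(u)<\delta$. Since $\sqrt{\nu^2+\delta^2}\le\nu+\delta$, we get $s<4\nu-\delta$. In particular, $\delta\le\sqrt{17}\,\|u\|$. Put $\lambda=1+(\|u\|^2+\delta^2)^{-1/2}$ and $\phi'=\phi'(a_h/\delta)\ge0$. Then

$$\nabla W_h(u)=(\lambda s-3\phi')v_h+\Big(\lambda+\frac{12\phi'}{\sqrt{\nu^2+\delta^2}}\Big)(u-sv_h).$$

If $s\le0$, this vector has norm at least $\lambda\|u\|$. If $s>0$, then $s<4\nu$ and the norm is at least $\lambda\nu\ge\lambda\|u\|/\sqrt{17}$. Since $\lambda\|u\|\ge\|u\|+1/\sqrt{18}$, both cases give

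$$\|\nabla W_h(u)\|\ge(1+\|u\|)/18.$$

On the other hand, $\|\nabla W_h(u)-u\|\le14$ everywhere. Hence $W_h$ is coercive and $W_h(u)-W_h(u_h)\lesssim(1+\|u\|)^2$. This proves the inequality on the second region. It also shows that $u_h$ is the only stationary point, and hence the minimizer.

(b) On the support of $D_h$ we have $a_h\ge0$. If also $\|u\|\ge8\delta$, then $12\nu\le3s+2\|u\|$. If $s\le0$, this forces $|s|\le\frac23\|u\|$ and $\nu\le\frac16\|u\|$, contradicting $s^2+\nu^2=\|u\|^2$. So $s>0$ and $\nu\le\frac5{12}\|u\|$. The angle between $u$ and $v_h$ is therefore less than $30^\circ$, whereas distinct vectors $v_h$ make angles of at least $60^\circ$. □

Split each $D_h$ as

$$D_h^{\rm in}(u)=\chi\Big(\frac{\|u\|}{8\delta}\Big)D_h(u),\qquad D_h^{\rm out}=D_h-D_h^{\rm in}.$$

Then $0\le D_h^{\rm in}\le52\delta$. Both parts have gradients of norm $O(1)$ that are $O(1/\delta)$-Lipschitz. By Lemma 6(b), the functions $D_h^{\rm out}$ have disjoint supports.

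**Step 2: the public tilts.** Put $x_j=4\delta j$ for $j\in\mathbb Z$. For $0\le j<2^K$, split the $K$ binary digits of $j$ into $m$ blocks of length $b$. Let $\pi(j)\in\{0,1\}^m$ list the parities of the blocks. Define

$$\Sigma(x,u)=\sum_{j=0}^{2^K-1}\chi\Big(\frac{x-x_j}\delta\Big)D_{\pi(j)}^{\rm in}(u).$$

At most one term is nonzero at any point. Since $D_h^{\rm in}\le52\delta$, we have $\|\nabla\Sigma\|\le C_0$ for a universal constant $C_0$, and $\nabla\Sigma$ is $O(1/\delta)$-Lipschitz. Set $\Lambda=8(C_0+1)$.

**Step 3: the examples and the loss.** The distributions are indexed by $j^*\in\{0,\ldots,2^K-1\}$. Put $x^*=x_{j^*}\in[0,1)$ and $\theta=\pi(j^*)$. An example $z$ has three parts.

- A flag $\beta\in\{0,1\}$ with $\mathbb P\{\beta=1\}=\varepsilon$.
- A set $I$ of digit positions, together with the digits of $j^*$ at those positions. If $\beta=0$, then $I$ is empty. If $\beta=1$, each position belongs to $I$ independently with probability $3/4$.
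- Independent signs $\xi_h\in\{\pm1\}$, independent of $(\beta,I)$, with $\mathbb E\xi_\theta=\varepsilon$ and $\mathbb E\xi_h=0$ for $h\ne\theta$.

From $z$ we build a function $g_z:\mathbb Z\to\{-1,0,1\}$. Set $g_z(j)=-1$ for $j<0$ and $g_z(j)=1$ for $j\ge2^K$. For the remaining $j$, find the most significant position in $I$ at which $j$ differs from the disclosed digits. Set $g_z(j)=1$ if the digit of $j$ there is $1$, and $g_z(j)=-1$ if it is $0$. If there is no such position, set $g_z(j)=0$.

Let $\gamma_z$ be the piecewise linear function with $\gamma_z(x_j)=g_z(j)$, and let $\ell_z(x)=\int_0^x\gamma_z$. The loss is

$$f(\mathbf w;z)=\varepsilon\Big[Q(u)+\tfrac12\operatorname{dist}(x,[0,1])^2-\Sigma(x,u)\Big]+\beta\Lambda\ell_z(x)-\sum_h\xi_hD_h^{\rm out}(u)+c_f.$$

This formula depends on $j^*$ only through $z$. The gradient of $f$ is $O(1/\delta)$-Lipschitz, and

$$\|\nabla f(\mathbf w;z)-\varepsilon\mathbf w\|\lesssim1\qquad\text{for all }\mathbf w,z.\tag{4}$$

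So $f$ is bounded below, and we choose the constant $c_f$ to make it nonnegative.

**Step 4: the PL condition.** Let $\bar\gamma=\mathbb E[\gamma_z\mid\beta=1]$. We always have $g_z(j^*)=0$. For any other $j$ in the range, the most significant digit at which $j$ differs from $j^*$ is disclosed with conditional probability $3/4$. In that case $g_z(j)=\operatorname{sign}(j-j^*)$. Hence

$$\operatorname{sign}(j-j^*)\,\bar\gamma(x_j)\in[\tfrac12,1]\qquad\text{for all integers }j\ne j^*,$$

and interpolation gives

$$\frac12\min\Big\{1,\frac{|x-x^*|}{4\delta}\Big\}\le\operatorname{sign}(x-x^*)\,\bar\gamma(x)\le\min\Big\{1,\frac{|x-x^*|}{4\delta}\Big\}.\tag{5}$$

The population risk is $F=\varepsilon H+c_f$, where

$$H(x,u)=U(x)+Q(u)-D_\theta^{\rm out}(u)-\Sigma(x,u),\qquad U(x)=\Lambda\int_0^x\bar\gamma+\tfrac12\operatorname{dist}(x,[0,1])^2.$$

The derivatives of the two terms of $U$ never have opposite signs. Also, $\|\nabla H(\mathbf w)-\mathbf w\|\lesssim1$. Put $\mathbf w^*=(x^*,u_\theta)$, so that $\|\mathbf w^*\|\le4$. We claim that, for a universal constant $C_1$,

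$$H(\mathbf w)-H(\mathbf w^*)\le C_1\|\nabla H(\mathbf w)\|^2\qquad\text{for all }\mathbf w.\tag{6}$$

*Case $|x-x^*|\le\delta$.* Here $\Sigma=D_\theta^{\rm in}(u)$ and $\partial_x\Sigma=0$. So $H$ has the value and gradient of $U(x)+W_\theta(u)$. With $t=|x-x^*|$, (5) gives

$$\frac{\Lambda t}{8\delta}\le|U'(x)|\le\frac{\Lambda t}{2\delta}.$$

Thus $U(x)-U(x^*)\le\Lambda t^2/(4\delta)\le U'(x)^2$. Lemma 6(a) now gives (6), and shows that $\mathbf w^*$ is the only stationary point in this strip.

*Case $|x-x^*|>\delta$.* By (5) and the choice of $\Lambda$,

$$|\partial_xH|\ge\Lambda/8+\operatorname{dist}(x,[0,1])-C_0\ge\max\{1,|x|\}.$$

Moreover, $\|u\|\le\|\nabla_uH\|+O(1)$. Hence $1+\|\mathbf w\|\lesssim\|\nabla H(\mathbf w)\|$. Since $H(\mathbf w)-H(\mathbf w^*)\lesssim(1+\|\mathbf w\|)^2$, inequality (6) follows.

The function $H$ is coercive and has only the stationary point $\mathbf w^*$. This point is therefore its unique minimizer. By (4) and (6), Assumptions 1–3 hold with

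$$\mu=\frac\varepsilon{2C_1},\qquad R=\frac4\varepsilon,\qquad G=C_2,\qquad L\lesssim2^K,\tag{7}$$

where $C_2$ is universal. In particular, $R\mu/G$ is a universal constant, which we take as $c_0$. Since $n\varepsilon\le\sqrt{nd}$ and $1/\varepsilon\le2\sqrt n$, we also have $L/\mu\le\exp(\exp(C\sqrt{nd}))$ for a universal $C$.

**Step 5: the sample does not identify the valley.** Draw $j^*$ uniformly. Let $Y$ collect the flags, sets and disclosed digits of all $n$ examples, and let $\Xi$ collect their signs. We write $\operatorname{Ent}$ for Shannon entropy, with natural logarithms.

Let $N$ be the number of flags equal to $1$. Markov's inequality gives $\mathbb P\{N>10n\varepsilon\}\le0.1$. Given $N$, each digit is undisclosed independently with probability $4^{-N}$. A given block is therefore completely disclosed with probability at most

$$0.1+\exp(-b\,4^{-10n\varepsilon})\le0.1+e^{-3}<0.15.$$

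Given $Y$, the undisclosed digits are independent and uniform. So are the parities of the blocks that contain an undisclosed digit. Hence

$$\operatorname{Ent}(\theta\mid Y)\ge0.85\,m\log2.$$

Given $(\theta,Y)$, the law of $\Xi$ differs from that of independent fair signs in just $n$ signs, each of mean $\varepsilon$. Its Kullback–Leibler divergence from the fair law is at most $n\varepsilon^2\le m/10$. This bounds the conditional mutual information between $\theta$ and $\Xi$ given $Y$. Therefore

$$\operatorname{Ent}(\theta\mid S)\ge0.85\,m\log2-m/10.$$

By Fano's inequality, every estimator $\hat\theta$ satisfies

$$\mathbb P\{\hat\theta\ne\theta\}\ge0.85-\frac1{10\log2}-\frac1m>\frac25.$$

Given an output $A(S)=(\hat x,\hat u)$, let $\hat\theta$ index a point $u_h$ nearest to $\hat u$. These points are at mutual distance at least $2$, so $\hat\theta\ne\theta$ implies $\|\hat u-u_\theta\|\ge1$. By (2) and (7), the excess risk is then at least

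$$\frac\mu2\asymp\frac{G^2}\mu\,\varepsilon^2\asymp\frac{G^2}\mu\min\Big\{1,\frac dn\Big\}.$$

Some value of $j^*$ attains at least the average error probability. Scaling and Proposition 1 complete the proof. □

### C. Proofs of Proposition 1 and Corollary 3

*Proof of Proposition 1.* Let $\Delta=F(\hat{\mathbf w})-F(\mathbf w^*)$. Assumptions 2 and 3 give $\Delta\le G^2/(2\mu)$. For $r>0$, define

$$Z(r)=\sup_{\mathbf w\in B_R,\ \|\mathbf w-\mathbf w^*\|\le r}\big[(F-F_S)(\mathbf w)-(F-F_S)(\mathbf w^*)\big].$$

By Hoeffding's inequality, the increments of $F-F_S$ on $B_R$ are sub-Gaussian with parameter $G\|\mathbf w-\mathbf w'\|/\sqrt n$. Dudley's entropy bound gives $\mathbb EZ(r)\le C_3Gr\sqrt{d/n}$ with $C_3$ universal. Changing one example changes $Z(r)$ by at most $2Gr/n$. McDiarmid's inequality then gives, for $t\ge0$,

$$\mathbb P\big\{Z(r)\ge(C_3+t)Gr\sqrt{d/n}\big\}\le e^{-t^2/2}.$$

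For $k\ge0$, put $\Delta_k=4^kG^2d/(\mu n)$ and $r_k=\sqrt{8\Delta_k/\mu}$. If $\Delta_k<\Delta\le4\Delta_k$, then $\|\hat{\mathbf w}-\mathbf w^*\|\le r_k$ by (2). Since $F_S(\hat{\mathbf w})\le F_S(\mathbf w^*)$, it follows that

$$Z(r_k)\ge\Delta>\Delta_k=\frac{2^k}{\sqrt8}\,Gr_k\sqrt{d/n}.$$

Summing over $k$,

$$\mathbb E\Delta\le\Delta_0+\sum_{k\ge0}4\Delta_k\exp\Big(-\tfrac12\big(2^k/\sqrt8-C_3\big)_+^2\Big)\lesssim\Delta_0.\qquad\square$$

*Proof of Corollary 3.* Let $q=d/(10n)$. Take the family of Theorem 2 for sample size $d$ and $G=\sigma\sqrt q$. A new example is an old example with probability $q$, and then carries the loss $f/q$. Otherwise it is a blank symbol with zero loss. The population risk is unchanged, and the second moment is at most $G^2/q=\sigma^2$. The smoothness parameter grows by the factor $1/q\le n$.

With probability at least $0.9$, a new sample of size $n$ contains at most $d$ old examples. On this event, any algorithm for the new problem can be simulated from $d$ old examples. By Theorem 2, for some member of the family its excess risk is at least $cG^2/\mu=c\,d\sigma^2/(10\mu n)$ with probability at least $\frac25-\frac1{10}$. □

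### D. Proof of Theorem 4

We take $\mu=1$ and obtain a universal $G$. Set

$$m=\Big\lfloor\frac{d-1}{13}\Big\rfloor\ge107,\qquad r=\frac18\sqrt{\frac mn},\qquad T_0=10^4n^2,\qquad\omega=\frac1{4T_0^4}.$$

Note that $r^{-2}\le n$. Write $\mathbf w=(y,x,u)\in\mathbb R\times\mathbb R^m\times\mathbb R^{d-1-m}$. Take vectors $v_h\in\mathbb R^{d-1-m}$ from Lemma 5, now indexed by $h\in\{\pm1\}^m$. An example $z$ is uniform on the signed coordinate vectors $\{\pm e_1,\ldots,\pm e_m\}$, so $\langle z,h\rangle\in\{\pm1\}$.

**Step 1: the loss.** Define a clock sequence by $\tau_1=0$ and

$$\tau_{t+1}-1=\Big(1-\frac5{2(t+1)}\Big)(\tau_t-1).$$

Then $\tau_2=5/4$, $\tau_3=25/24$, and the sequence decreases from $t=2$ on. For $t\ge4$,

$$\tau_t-1\ge\frac1{24}\prod_{k=4}^t\Big(1-\frac3k\Big)\ge\frac1{4t^3},\qquad\text{so}\qquad\tau_t-\tau_{t+1}\ge\frac1{2t^4}.$$

Consequently,

$$|\tau_t-\tau_{T_0}|\ge2\omega\qquad\text{for all }t\ne T_0.\tag{8}$$

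Let $V_h(0)=0$ and, for $u\ne0$,

$$V_h(u)=r\,\phi(\|u\|/r)\,\chi\big(10\nu_h^2/\|u\|^2\big).$$

The first two derivatives of the angular factor are $O(1/\|u\|)$ and $O(1/\|u\|^2)$. So $\|\nabla V_h\|\lesssim1$, $\nabla V_h(0)=0$, and $\nabla V_h$ is $O(1/r)$-Lipschitz. The support of $V_h$ lies at an angle of less than $30^\circ$ from the line $\mathbb Rv_h$. Different supports therefore meet only at the origin. On that line,

$$\nabla V_h(u)=\frac u{\max\{\|u\|,r\}}.\tag{9}$$

For $k\in\mathbb Z^m$, let $h(k)$ be its vector of signs, with $\operatorname{sign}0=1$. Define

$$J(\mathbf w;z)=\omega^2\chi\Big(\frac{y-\tau_{T_0}}\omega\Big)\sum_{k\in\mathbb Z^m}\chi\big(8\|nx-k\|\big)\,\langle z,h(k)\rangle\sin\langle u,v_{h(k)}\rangle.$$

The summands have disjoint supports, and $n\le1/\omega$. Hence the gradient and Hessian of $J$ have norm $O(1)$. The loss is

$$f(\mathbf w;z)=\tfrac58(y-1)^2+\tfrac12\|x\|^2+\tfrac12\|u\|^2-\langle z,x\rangle-\sum_h\langle z,h\rangle V_h(u)-J(\mathbf w;z)+c_f.$$

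The terms involving $z$ are linear in $z$, have mean zero, and have gradients of norm $O(1)$. Thus $f$ is bounded below, and we choose $c_f$ to make it nonnegative. The first three terms and $c_f$ form $F$, which proves part 1. Part 2 holds because $1/r\asymp\sqrt{n/d}$.

**Step 2: the trajectory up to time $T_0$.** The following description holds on every trajectory, by induction on $t$. We have $y_t=\tau_t$ for all $t$, and $u_t=0$ for $t\le T_0$. By (8), $\nabla J$ vanishes at every time other than $T_0$. At time $T_0$, its $y$ and $x$ components vanish because $u_{T_0}=0$. In particular,

$$x_{t+1}=\frac2{t(t+1)}\sum_{k=1}^tk\,z_{i_k}.\tag{10}$$

Each update makes $(x,u)$ a convex combination of its previous value and a vector of norm $O(1)$. The iterates are thus bounded by a universal constant, which proves part 3.

Let $\bar z=\frac1n\sum_iz_i$, so that $n\bar z\in\mathbb Z^m$. Put $h=h(n\bar z)$, so that $\langle\bar z,h\rangle=\|\bar z\|_1$.

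Each coordinate $X$ of $n\bar z$ has $\mathbb EX^2=n/m\ge1$ and $\mathbb EX^4\le4(n/m)^2$. Hölder's inequality gives

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac12\sqrt{\frac nm},\qquad\text{so}\qquad\mathbb E\|\bar z\|_1\ge4r.$$

One example changes $\|\bar z\|_1$ by at most $2/n$. By McDiarmid's inequality,

$$\mathbb P\{\|\bar z\|_1<2r\}\le e^{-m/32}<0.04.$$

By (10), $\mathbb E[\|x_t-\bar z\|^2\mid S]\le2/t$ for $t\ge2$. Markov's inequality gives

$$\mathbb P\big\{8\|nx_{T_0}-n\bar z\|>1\big\}\le128n^2/T_0<0.02.$$

We condition on $S$ and $i_1,\ldots,i_{T_0}$, and assume that neither exceptional event occurs. Then step $T_0$ gives $u_{T_0+1}=\pm\eta_{T_0}\omega^2v_h$, and

$$\|u_{T_0+1}\|\ge T_0^{-9}/16.\tag{11}$$

**Step 3: amplification.** By (9), the iterates stay on $\mathbb Rv_h$ after time $T_0$. They satisfy

$$u_{t+1}=(1+X_t)u_t,\qquad X_t=\eta_t\Big(\frac{\langle z_{i_t},h\rangle}{\max\{\|u_t\|,r\}}-1\Big).$$

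We have $|X_t|\le2\eta_t/r\le\frac12$, and hence $\log(1+X_t)\ge X_t-X_t^2$. Also,

$$\sum_{t>T_0}\frac{\eta_t^2}{r^2}\le\frac{4n}{T_0},\qquad\text{so}\qquad\sum_{t>T_0}X_t^2\le\frac14.$$

Let $\bar X_t$ be the conditional mean of $X_t$ given the past. Since $\langle\bar z,h\rangle\ge2r$, we always have $\bar X_t\ge-\eta_t$, and we have $\bar X_t\ge\eta_t$ whenever $\|u_t\|\le r$.

The martingale with increments $X_t-\bar X_t$ has total variance at most $4n/T_0$. By Doob's maximal inequality, it stays in $[-\frac14,\frac14]$ forever, except with probability $64n/T_0<0.01$. On this event, for all $T_0<s\le T$,

$$\log\|u_T\|\ge\log\|u_s\|+\sum_{t=s}^{T-1}\bar X_t-\frac34.\tag{12}$$

Let $T\ge T_0^6$. Suppose that $\|u_t\|\le r$ for all $T_0<t\le T$. Then (11) and (12), with $s=T_0+1$, give

$$\log\|u_T\|\ge\log\frac{T_0^{-9}}{16}+2\log\frac{T+1}{T_0+2}-\frac34\ge\log\frac{T_0}{64}-\frac34>0.$$

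This contradicts $r<1$. So there is a last time $s\in(T_0,T]$ with $\|u_s\|>r$. For this $s$, the sum in (12) is at least $-\eta_s\ge-\frac14$. Therefore $\|u_T\|\ge r/e$, and

$$F(\mathbf w_T)-F(\mathbf w^*)\ge\frac{r^2}{2e^2}\gtrsim\frac dn.$$

The three exceptional events have total probability less than $0.1$, and $T_0^6=10^{24}n^{12}$. Scaling completes the proof. □

## VII. Conclusions

We have shown that the dimension factor in Lei's PL bound is necessary in two senses. Without a restriction on smoothness, it is the exact minimax cost of weakening strong convexity to the PL condition. For multi-pass SGD, it already occurs on quadratic population risks when the losses have condition number of order $\sqrt{n/d}$.

One regime remains open. Our lower bound for arbitrary learners uses a doubly exponential condition number, and we have not shown that this is needed. The one-pass bound of [2] shows only that the condition number must grow at least linearly with $d$. It would be interesting to determine the minimax risk when the dimension and the condition number are both polynomial in the sample size.

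## References

[1] Y. Lei, "Towards better generalization bounds of stochastic optimization for nonconvex learning."

[2] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *ECML PKDD*, 2016.

[3] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[4] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *ICML*, 2021.

[5] Z. Charles and D. Papailiopoulos, "Stability and generalization of learning algorithms that converge to global optima," in *ICML*, 2018.

[6] Y. Lei and Y. Ying, "Sharper generalization bounds for learning with gradient-dominated objective functions," in *ICLR*, 2021.

[7] D. J. Foster, A. Sekhari, and K. Sridharan, "Uniform convergence of gradients for non-convex learning and optimization," in *NeurIPS*, 2018.

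[8] Y. Xu and A. Zeevi, "Towards optimal problem dependent generalization error bounds in statistical learning theory," *Mathematics of Operations Research*, 2024.

[9] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," in *COLT*, 2023.

[10] S. Masiha, N. Kiyavash, and P. Thiran, "Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions," arXiv:2606.28278, 2026.

[11] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[12] E. M. Saad, W.-C. Lee, and F. Orabona, "New lower bounds for stochastic non-convex optimization through divergence decomposition," arXiv:2502.14060, 2025.

[13] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," in *COLT*, 2019.

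[14] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," in *NeurIPS*, 2016.

[15] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *Journal of Machine Learning Research*, vol. 11, pp. 2635–2670, 2010.

[16] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," arXiv:2202.13361, 2022.

[17] M. Schliserman, U. Sherman, and T. Koren, "The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization," arXiv:2401.12058, 2024.

[18] S. Vansover-Hager, T. Koren, and R. Livni, "Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization," arXiv:2505.08306, 2025.

[19] A. Sekhari, K. Sridharan, and S. Kale, "SGD: The role of implicit regularization, batch-size and multiple-epochs," in *NeurIPS*, 2021.

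[20] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.
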